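# The Complexity of Adversarial Tree Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment distributionally robust tree prediction achieves Fisher consistency by solving a zero-sum game over arborescences for each example. We study the cost of this game under the attachment loss.

First, double oracle, the standard constraint generation solver, has exponential smoothed complexity. On a family of (non-complete) digraphs with $n$ vertices, started from the highest-scoring tree, it takes $2^{n^{\Omega(1)}}$ iterations. This holds under every tie-breaking rule and under all errors below an inverse-polynomial level in the scores, restricted equilibria and best responses. A bound of the same kind holds for zero-sum Bayesian games.

Second, a randomized algorithm solves the game to accuracy $\epsilon$ with logarithmically many linear programs of nearly linear size. On complete digraphs it uses $\tilde O(n^3)$ arithmetic operations, with polylogarithmic dependence on $1/\epsilon$ and on the score range.

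Third, the game contains every set cover linear program, even on complete digraphs. It is therefore as hard to solve exactly as general linear programming.

## 1 Introduction

Many prediction tasks, most prominently dependency parsing, ask for a directed spanning tree. Adversarial prediction trains such models against the worst label distribution that matches the empirical feature moments [Asif et al., 2015, Farnia and Tse, 2016, Nowak-Vila et al., 2020]. Li et al. [2022] develop this approach for trees. Their surrogate loss incorporates the evaluation metric and is Fisher consistent. The price is that evaluating it means solving a game in which each player has exponentially many pure strategies.

Li et al. offer two solvers. One is double oracle, which comes with no polynomial bound on its iterations. The other applies first-order updates to arc marginals and projects onto the arborescence polytope by Frank–Wolfe or ADMM. This leaves open whether double oracle is efficient, how fast the game can be solved to high accuracy, and whether it is inherently harder than finding a best tree.

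**Contributions.**

1. We prove that double oracle takes exponentially many iterations on some tree prediction games with non-complete digraphs, and that inverse-polynomial noise does not help (Theorem 1, Corollary 2). The construction also gives an exponential smoothed lower bound for zero-sum Bayesian games (Theorem 3).
2. We give a randomized solver that keeps one tree per player and runs for logarithmically many rounds (Theorem 7). On complete digraphs it uses $\tilde O(n^3)$ arithmetic operations in total. Up to logarithmic factors, this is the number of variables updated in one ADMM iteration of one projection.
3. We reduce weighted set cover linear programs to the game in linear size (Theorem 9). The linear programs inside our solver are therefore not an artifact of the method.

## 2 Background and Related Works

### 2.1 The Tree Prediction Game

Let $G$ be a directed multigraph with $n$ vertices, $m$ arcs and a root $r$ that reaches every vertex. We identify an $r$-arborescence, or *tree*, with its incidence vector. The convex hull $\mathcal A$ of the trees consists of the nonnegative vectors that give in-degree one to each non-root vertex, in-degree zero to $r$, and weight at least one to the arcs entering any nonempty set $S\not\ni r$ [Edmonds, 1967].

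The attachment loss between two trees counts the vertices whose incoming arcs differ. A linear model assigns scores $\psi\in\mathbb R^m$ to the arcs. If the predictor and the adversary play mixtures with marginals $p$ and $q$, the adversary receives

$$f(p,q)=n-1-p^\top q+\psi^\top q,\qquad \operatorname{val}(\psi):=\min_{p\in\mathcal A}\max_{q\in\mathcal A}f(p,q).\tag{1}$$

Apart from its regularizer, the surrogate loss of Li et al. [2022] at a gold tree $y$ is $\operatorname{val}(\psi)-\psi^\top y$. An optimal $p$ is the prediction, and an optimal $q$ gives the subgradient $q-y$. A pair $(p,q)$ is an *$\epsilon$-equilibrium* if $f(p,q')-f(p',q)\le\epsilon$ for all $p',q'\in\mathcal A$. The *$\mu$-smoothed game* adds $\frac\mu2\|p\|^2-\frac\mu2\|q\|^2$ to $f$.

### 2.2 Constraint Generation

Double oracle [McMahan et al., 2003] is widely used in adversarial structured prediction [Wang et al., 2017] and underlies policy-space response oracles [Lanctot et al., 2017]. Zhang and Sandholm [2024] prove exponential lower bounds for it. Their zero-sum tree-form example needs adversarial tie-breaking, while their example without ties is a partially observable stochastic game. Our construction starts from their bigger-number game. Later work escapes some of these examples by changing the restricted equilibrium [arXiv:2612.39194] or by adding large perturbations to best responses [Dziwoki and Horčík, 2025]. We know of no earlier lower bound in the smoothed model of Spielman and Teng [2004], or for the game (1).

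### 2.3 Marginal Formulations

Working with marginals was proposed for matchings by Fathony et al. [2018]. The description of $\mathcal A$ used by Li et al. [2022] goes back to Martin [1991] and has $\Theta(nm)$ variables. For (1), first-order methods have bounds polynomial in $1/\epsilon$. Cutting plane methods reach high accuracy in $\tilde O(m^3)$ operations [Jiang et al., 2020], which is $\tilde O(n^6)$ on complete digraphs.

Fleischmann et al. [2026] recently computed directed minimum cuts in almost-linear time by repeatedly resampling one arborescence. Minimum-cost arborescence packing has since been solved in almost-linear time as well [arXiv:2612.22926]. We use the sampling step of Fleischmann et al. unchanged, and show that it converges for saddle-point problems.

## 3 Constraint Generation Solution

### 3.1 A Robust Lower Bound

We consider Algorithm 1 of Li et al. [2022]. Each player holds a set of trees, and an iteration has two halves. In the first half, the game restricted to these sets is solved for the predictor's mixture. The adversary's best response to that mixture is added to its set if it beats the restricted value. In the second half the roles are exchanged. The algorithm stops after an iteration that adds nothing.

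We call a run a *$\zeta$-execution* if

- each mixture guarantees the restricted value up to $\zeta$;
- each response is within $\zeta$ of a best response;
- a response is added whenever it beats the restricted value by more than $\zeta$.

All choices within these limits are free, including choices designed to help the algorithm.

**Theorem 1.** *For every $k\ge2$ one can construct in time $\operatorname{poly}(k)$ a simple digraph with $n=\operatorname{poly}(k)$ vertices, scores with $\|\psi\|_\infty\le\operatorname{poly}(k)$, and a tolerance $\zeta=1/\operatorname{poly}(k)$, with the following property. Every $\zeta$-execution started from the highest-scoring tree takes at least $2^{k-1}$ iterations. In iterations $4,\dots,2^{k-1}$, the worst-case payoff of the predictor's mixture is at least $\operatorname{val}(\psi)+1$.*

**Corollary 2.** *There is a constant $c$ such that the following holds for these instances. Add independent Gaussian noise of standard deviation $n^{-c}$ to every score, either once or afresh in every half-iteration. With probability at least $1-2^{-n}$, exact double oracle from the highest-scoring tree takes $2^{n^{\Omega(1)}}$ iterations.*

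The core of the proof is a Bayesian game, in which chance deals private types and each player then acts once. For this game we also cover the variant of double oracle that adds both responses simultaneously.

**Theorem 3.** *For every $k\ge2$ there is a zero-sum Bayesian game of size $\operatorname{poly}(k)$ with payoffs in $[-1,1]$, and a tolerance $\zeta=1/\operatorname{poly}(k)$, such that every $\zeta$-execution from specified initial pure strategies takes at least $2^{k-1}$ iterations. This holds for alternating and for simultaneous updates. In particular, it holds for exact runs after any perturbation of the payoffs by at most $\zeta/2$.*

### 3.2 A Counter Game

In the bigger-number game, the best response to $t$ is $t+1$, and newer numbers beat older ones. The difficulty is to realize both properties with small strategy descriptions and inverse-polynomial margins. We tag every piece of the counter with a fingerprint modulo a prime, in the spirit of Karp and Rabin [1987], so that unrelated numbers hardly interact.

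Set $w=48k^2$, $\gamma=w^{-2}$, $\delta=w^{-5}$ and $\eta=1/(4k)$. Let $\Pi$ consist of the $4k(k+2)/\delta$ smallest primes above $2w^3$. All of them are at most $\operatorname{poly}(k)$.

A *type* is a pair $(\pi,j)$ with $\pi\in\Pi$ and $0\le j<k$. Its *actions* are the triples $(\rho,\sigma,c)\in\mathbb Z_\pi\times\mathbb Z_{2\pi}\times\{0,\dots,j\}$. A pure strategy picks one action per type. For $0\le t<2^k$, the strategy $\langle t\rangle$ picks

$$\rho=t\bmod\pi,\qquad \sigma=\lfloor t/2^j\rfloor\bmod 2\pi,\qquad c=\max\{i\le j:2^i\mid t\}.$$

Let $a=(\rho,\sigma,c)$ be an action at $(\pi,j)$. Let the opposing strategy $y$ play $(\rho_i,\sigma_i,c_i)$ at $(\pi,i)$. We run at most $k$ tests, where test $i$ reads $y$ only at $(\pi,i)$:

- test $j$ checks that $\sigma=\sigma_j+[c=j]$;
- test $i$, for each $i<c$, checks that $\sigma_i$ is odd;
- test $c$, if $c<j$, checks that $\sigma_c$ is even.

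Test $i$ is *charged* if it fails and $\rho=\rho_i+1$. Define

$$S_{\pi j}(a,y)=[\rho=\rho_j+1]-\eta\cdot\#\{\text{charged tests}\}.$$

For representatives $\sigma,\sigma'\in\{0,\dots,2\pi-1\}$, let $g(\sigma,\sigma')=\sigma-\sigma'$ if $\lfloor\sigma/2\rfloor=\lfloor\sigma'/2\rfloor$, and $g(\sigma,\sigma')=0$ otherwise. The payoff of $x$ against $y$ is

$$U(x,y)=\frac1{k|\Pi|}\sum_{\pi,j}\Big(S_{\pi j}(x_{\pi j},y)-S_{\pi j}(y_{\pi j},x)+k\gamma\,g(\sigma^x_{\pi j},\sigma^y_{\pi j})\Big).\tag{2}$$

This payoff is skew-symmetric. It is a sum of terms that each involve one action of $x$ and one action of $y$.

**Lemma 4.** *For $0\le s,t<2^k$, the payoff $U(\langle s\rangle,\langle t\rangle)$ is within $\delta$ of*
$$U_0(s,t):=[s=t+1]-[t=s+1]+\gamma\operatorname{sgn}(s-t).$$

**Lemma 5.** *Let $t\le 2^k-2$. Consider one of the following restricted games.*

*(i) $t\ge1$, and $\langle0\rangle,\dots,\langle t\rangle$ are divided between the players by parity.*

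*(ii) Both players hold $\langle0\rangle,\dots,\langle t\rangle$.*

*Let $\alpha$ be a $\delta$-optimal mixture of a player holding $\langle t\rangle$. Then $U(\langle t+1\rangle,\alpha)\ge1/(4w)$, and every other pure strategy earns at least $1/(16k^2w|\Pi|)$ less than $\langle t+1\rangle$ against $\alpha$. In case (i), every strategy the opponent already holds earns a negative payoff against $\alpha$.*

Theorem 1 does not follow directly. In (1) the interaction matrix is the identity, both players have the same strategies, and the predictor answers a pure tree by copying it. We encode $U$ in the crossings of two families of paths. Three auxiliary paths then keep the adversary's mixture so spread out that copying is never again a best response.

## 4 Marginal Distribution Solution

Double oracle approximates $\mathcal A$ from the inside with more and more trees. We approximate it from the outside, using a relaxation built from a single tree.

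**Lemma 6** (Fleischmann et al. [2026], Sections 3–4). *Given a tree $T$, one can build in $\tilde O(m)$ time an acyclic uncapacitated flow network with $O(n)$ nodes and total supply $n-1$. Each arc of $G$ owns $O(\log^2n)$ network arcs, and $O(n)$ network arcs have no owner. The projection of a feasible flow assigns to each arc of $G$ the total flow on the network arcs it owns. Let $\mathcal Q(T)$ be the set of projections. Then:*

*(a) $\mathcal A\subseteq\mathcal Q(T)$;*

*(b) from a feasible flow with projection $h$, one can sample in $\tilde O(m)$ time a tree $T'$ with $\mathbb E\,T'=(T+h)/2$.*

This is their network $H'_T$, with capacities dropped and the nodes $y_e$ bypassed. Part (a) is their Claim 4.2. Part (b) combines their Claim 4.1, flow rounding, and the decomposition of $T$ plus the rounded projection into two trees.

For $\mu\in[0,1]$ and $z=(p,q)$, let $F(z)=(\mu p-q,\ p-\psi+\mu q)$. We call $\bar z\in\mathcal Q$ a *$\xi$-solution* on a convex set $\mathcal Q$ if $\langle F(\bar z),\bar z-z\rangle\le\xi$ for all $z\in\mathcal Q$. The $0$-solutions are the saddle points of the $\mu$-smoothed game on $\mathcal Q$.

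> **Algorithm 1: Resampling Game Solver**
>
> **Input:** scores $\psi$; smoothing weight $\mu$; tolerance $\xi$; number of rounds $t$
>
> Choose any pair of trees $Z_0=(\hat T_0,\check T_0)$.
>
> **For** $i=0,\dots,t$:
> 1. Compute a $\xi$-solution $\bar z_i$ on $\mathcal Q(\hat T_i)\times\mathcal Q(\check T_i)$, together with its flows.
> 2. Sample $Z_{i+1}=(\hat T_{i+1},\check T_{i+1})$ with mean $(Z_i+\bar z_i)/2$ by Lemma 6.
>
> **Return** $Z_t$, $\bar z_t$ and $f(\bar z_t)$.

Below, $W=\max(1,\|\psi\|_\infty)$. The notation $\tilde O$ hides polylogarithmic factors in $m$, $W$ and the inverses of the accuracy, failure and (positive) smoothing parameters.

**Theorem 7.** *Let $\epsilon,\rho\in(0,1)$.*

*(a) For $\mu=0$, after $O(\log(nW/(\epsilon\rho)))$ rounds the distributions of the two returned trees form an $\epsilon$-equilibrium. With probability at least $1-\rho$, we also have $|f(\bar z_t)-\operatorname{val}(\psi)|\le\epsilon$. Each round can be implemented with one linear program with $O(m\log^2n)$ nonzeros and $\tilde O(m)$ further operations.*

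*(b) For $\mu>0$, after $O(\log(nW/(\epsilon\rho\mu)))$ rounds, $\bar z_t$ is within Euclidean distance $\epsilon$ of the saddle point of the $\mu$-smoothed game with probability at least $1-\rho$.*

*(c) In both cases $\tilde O(\sqrt m\,(m+n^2))$ arithmetic operations suffice in total. This is $\tilde O(n^3)$ on complete digraphs.*

Part (a) provides a sample from a near-optimal predictor and an unbiased estimate of an $\epsilon$-subgradient. Part (b) with $\mu=\epsilon/n$ provides explicit marginals within distance $\epsilon$ of an $\epsilon$-equilibrium. Part (c) rests on the following proposition, proved in Appendix B.

**Proposition 8.** *For any trees $\hat T,\check T$, a $\xi$-solution on $\mathcal Q(\hat T)\times\mathcal Q(\check T)$ and its flows can be computed in $\tilde O(\sqrt m\,(m+n^2))$ arithmetic operations.*

## 5 Reduction from Linear Programming

Let $A\in\{0,1\}^{a\times b}$ have no zero row, and let $\omega\in\{1,\dots,K\}^b$. Consider the set cover program

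$$\tau=\min\{\omega^\top x:Ax\ge\mathbf 1,\ x\ge0\}.$$

**Theorem 9.** *One can construct in linear time a digraph $G_0$ with $n=3(a+b)+1$ vertices and $O(\operatorname{nnz}(A)+a+b)$ arcs, together with scores in $[-2n,1]$, with the following property. Let $G$ be any simple digraph on the same vertices that contains $G_0$, and give the extra arcs score $-2n$. Then $\tau$ is an explicit affine function of $\operatorname{val}(\psi)$ whose slope has magnitude $O(a^3bK)$.*

Průša and Werner [2019] reduce general linear programming to the set cover relaxation in nearly linear time. Computing $\operatorname{val}(\psi)$ exactly is therefore as hard as solving any linear program.

For $\omega=\mathbf 1$, the number $1/\tau$ is the value of the matrix game $A$. Hence an $n^{2+o(1)}\operatorname{polylog}(1/\epsilon)$ algorithm for complete digraphs would compute the value of every $n\times n$ win–lose game within the same bound. The high-accuracy methods we know for that problem take at least matrix multiplication time [Cohen et al., 2021].

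## 6 Discussion and Conclusion

The tree prediction game contains linear programming, and it can be solved with logarithmically many sparse linear programs. Double oracle can be exponentially slower, and small noise does not repair it.

Several limitations remain. Theorem 1 restricts the candidate arcs, and we do not know whether it extends to complete digraphs. Its exponent is small, and it does not cover perturbations comparable to the payoff range. Theorem 7 counts exact arithmetic operations and uses fast matrix multiplication. We have not analyzed its numerical stability or tested it empirically. Closing the gap between cubic time and the cost of a dense matrix game is a natural next step.

## A Technical Proofs

### Proof of Lemma 4

We first record a fact about the tests. For $y=\langle s\rangle$, the parity of $\sigma_i$ is bit $i$ of $s$. So the parity tests all pass exactly when $c=\max\{i\le j:2^i\mid s+1\}$. Moreover, $\lfloor(s+1)/2^j\rfloor=\lfloor s/2^j\rfloor+[2^j\mid s+1]$. Hence

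$$S_{\pi j}(a,\langle s\rangle)=[\rho\equiv s+1]\,(1-\eta V),\qquad V\in\{0,\dots,k\},\tag{3}$$

where $V$ counts the failed tests. When $\rho\equiv s+1$ and $s+1<2^k$, we have $V=0$ exactly when $a$ is the action of $\langle s+1\rangle$.

Call $\pi$ *bad* if it divides a nonzero number among $s-t-1$, $t-s-1$, and $\lfloor s/2^{j+1}\rfloor-\lfloor t/2^{j+1}\rfloor$ for $0\le j<k$. These $k+2$ numbers have magnitude at most $2^k$, so at most $k(k+2)$ primes are bad.

Suppose $\pi$ is not bad. By (3), the two $S$ terms in (2) equal $[s=t+1]$ and $[t=s+1]$. The term $g$ is nonzero only at the highest bit where $s$ and $t$ differ, and there it equals $\operatorname{sgn}(s-t)$. So the average over $j$ is exactly $U_0(s,t)$.

For a bad prime the average differs from $U_0(s,t)$ by at most $4$. The total error is at most $4k(k+2)/|\Pi|=\delta$. ∎

### Proof of Lemma 5

**The mixture is concentrated on recent strategies.** Consider case (i). By Lemma 4, $\langle t\rangle$ guarantees $\gamma-\delta$. So $\alpha$ guarantees $\gamma-2\delta>0$, which proves the last claim. It also guarantees $\gamma-3\delta$ with respect to $U_0$.

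Let $a_i$ be the probability of $\langle t-2i\rangle$, taken to be zero if $2i>t$, and let $B_i=\sum_{l\ge i}a_l$. Against $\langle t-2i-1\rangle$, the $U_0$-payoff of $\alpha$ is $a_i-a_{i+1}+\gamma(1-2B_{i+1})$. Therefore

$$a_i-a_{i+1}\ge2\gamma B_{i+1}-3\delta\qquad(i\ge0).\tag{4}$$

This holds trivially when $t-2i-1<0$. Summing (4) over $i<h$ gives

$$a_h\le a_0+3h\delta,\qquad B_h\le\frac{a_0/h+3\delta}{2\gamma}.$$

With $h=w$ we obtain $1\le w(a_0+3w\delta)+B_w\le\frac32wa_0+\frac92w^{-3}$. Hence $a_0\ge1/(2w)$.

With $H:=w^3$ we obtain $B_H\le a_0/(2w)+\frac32w^{-3}\le a_0/w$. Also $a_i\le a_0+3w^{-2}$ for $i\le H$.

**The response is determined type by type.** The payoff $U(x,\alpha)$ is an average over types of local payoffs $u_{\pi j}(x_{\pi j})$. The contribution of $\langle s\rangle$ to $u_{\pi j}(a)$, before weighting by its probability, is

$$[\rho\equiv s+1](1-\eta V)-[\rho\equiv s-1](1-\eta V')+k\gamma g.$$

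Here $V$ is as in (3), and $V'\le k$ counts the failed tests of $\langle s\rangle$ that read the type $(\pi,j)$. Both factors in parentheses lie in $[3/4,1]$.

Discard the $g$ terms and all strategies $\langle t-2i\rangle$ with $i\ge H$. This changes each local payoff by at most

$$k\gamma+B_H\le 3ka_0/w=a_0/(16k).$$

The residues $t+1-2i$ for $0\le i\le H$ are distinct modulo $\pi$. The remaining payoff therefore falls into three cases.

- If $\rho\equiv t+1$, it equals $a_0$ for the action of $\langle t+1\rangle$, and is at most $(1-\eta)a_0$ for every other action.
- If $\rho\equiv t+1-2i$ with $1\le i\le H$, it is at most $a_i-\frac34a_{i-1}$. By (4), this is at most $\frac14a_{i-1}+3\delta\le a_0/2$.
- Otherwise it is zero.

So the action of $\langle t+1\rangle$ has local payoff at least $a_0/2\ge1/(4w)$. It beats every other action by at least $\eta a_0-a_0/(8k)=a_0/(8k)\ge1/(16kw)$. Averaging over the $k|\Pi|$ types proves case (i).

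In case (ii) the restricted value is zero. Let $a_0$ be the probability of $\langle t\rangle$. Testing $\alpha$ against $\langle t\rangle$ gives $\gamma(1-a_0)\le2\delta$, so $1-a_0\le a_0/w$. The same calculation applies after discarding every strategy except $\langle t\rangle$. ∎

### Proof of Theorem 3

Chance draws $\pi\in\Pi$ and two indices $j,j'$, uniformly and independently. The players learn $(\pi,j)$ and $(\pi,j')$, respectively. The leaf payoff is $k$ times the sum of the terms inside the parentheses of (2) that link their two actions. The expected payoff is then $U$. Leaf payoffs have magnitude at most $2k$, and we rescale them to $[-1,1]$.

For simultaneous updates, start both players at $\langle0\rangle$. For alternating updates, start the first responder at $\langle0\rangle$ and the other player at $\langle1\rangle$. Choose $\zeta=1/\operatorname{poly}(k)$ below the rescaled values of $\delta$ and of the margins in Lemma 5. By induction, the strategy added after $\langle t\rangle$ is $\langle t+1\rangle$, for all $t\le2^k-2$.

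Finally, changing all payoffs by at most $\zeta/2$ changes every mixed payoff and every restricted value by at most $\zeta/2$. An exact run on perturbed payoffs is therefore a $\zeta$-execution of the original game. ∎

### Proof of Theorem 1

**The graph.** Write $U(x,y)=\sum U_{ab}$, where $a$ and $b$ range over the type–action pairs used by $x$ and $y$. Let $\Lambda=4k^2w^2|\Pi|$, so that $\Lambda\ge24w$. The numbers $C_{ab}=\Lambda U_{ab}+\Lambda$ are nonnegative integers. Their sum satisfies $C(x,y)=\Lambda U(x,y)+\text{const}$.

The *route graph* runs from $r$ to a hub $h$ through a series of stages, one per type. Each stage consists of parallel paths, called branches, one per action. All branches have the same number of interior vertices, at least the largest row or column sum of $(C_{ab})$. An $r$–$h$ path in this graph is a *route* $R_x$, where $x$ is a pure strategy.

The *lane graph* is a second copy, sharing $r$ and $h$. Its $r$–$h$ paths are the *lanes* $M_y$. For each pair $a,b$, identify $C_{ab}$ interior vertices of route branch $a$ with as many interior vertices of lane branch $b$. Use each vertex at most once.

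Define the *size* of a path as its number of interior vertices plus $1/2$. Let $d$ be the common size of the routes and let $z=d+1$. Subdivide every arc of the lane graph with $100z$ new vertices. The lanes now have a common size $L\ge100zd$. The paths $R_x$ and $M_y$ share no arcs and exactly $C(x,y)\le d$ interior vertices.

Add three internally disjoint $r$–$h$ paths on new vertices: $Z$ of size $z$, and $D_1,D_2$ of size $L$. Finally, add a *default arc* $h\to v$ for every $v\notin\{r,h\}$.

We identify an $r$–$h$ path with the tree that consists of this path and the default arcs into all other vertices. For two arc-disjoint paths, the loss is the sum of their sizes minus their number of common interior vertices.

**The scores.** Default arcs have score $0$. Arcs of the route graph have a score $-\operatorname{poly}(k)$ so low that every tree containing one is dominated by a margin of $1$. Every other arc has score $-2$, except the arcs into $h$. Their scores are chosen so that $Z$, $D_i$ and $M_y$ have total scores $1$, $0$ and $-L/2$.

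Then subtract a small number $\beta$ from the first arc of each lane branch not used by $\langle0\rangle$. The highest-scoring tree is $Z$. Ignoring $\beta$, the adversary (columns) receives the following payoffs.

| | $Z$ | $D_1$ | $D_2$ | $M_y$ |
|---|---|---|---|---|
| $Z$ | $1$ | $L+z$ | $L+z$ | $L/2+z$ |
| $D_1$ | $L+z+1$ | $0$ | $2L$ | $3L/2$ |
| $D_2$ | $L+z+1$ | $2L$ | $0$ | $3L/2$ |
| $R_x$ | $d+z+1$ | $L+d$ | $L+d$ | $L/2+d-C(x,y)$ |

Set $\zeta=\beta/2$. We write $\lesssim$ and $\approx$ for relations that hold up to $\beta\cdot\operatorname{poly}(k)$, with a polynomial independent of $\beta$. Apart from the selection of $\langle0\rangle$ in Step 2, every strict gap below is at least $1/\operatorname{poly}(k)$, independently of $\beta$. Each step identifies the added tree exactly, so errors do not accumulate. A single choice $\beta=1/\operatorname{poly}(k)$ therefore suffices.

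We write $p_Z,p_1,p_2$ and $q_Z,q_1,q_2$ for the players' masses on $Z,D_1,D_2$. We write $\kappa$ for the predictor's mass on routes and $\lambda$ for the adversary's mass on lanes.

**Step 1: possible responses.** In any tree, a vertex off the $r$–$h$ path can be switched to its default arc, and the result is again a tree. For the adversary, such a switch gains at least $2$ in score and changes the loss by at most $1$. So its response is always a column of the table.

The predictor maximizes the total $q$-weight of its arcs. We need two cases.

(P1) Suppose $q_i\ge\frac12+\frac1L$ for some $i\in\{1,2\}$. Then $D_i$ contains the heaviest arc into every vertex, by a margin of $2/L$. So the response is $D_i$.

(P2) Suppose $q_Z,q_1,q_2\le\frac12-\frac1L$ and $\lambda\le\frac14$. Then every default arc is heaviest by a margin of $2/L$, so the response is the tree of some $r$–$h$ path. A path that uses a lane arc passes through $100z$ subdivision vertices. Each loses at least $1-2\lambda\ge\frac12$ relative to its default arc. A route loses at most $d$ in total, and the arc into $h$ has weight at most $1$. So the response is a row of the table.

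**Step 2: the first three iterations.**

*Iteration 1.* The response to $Z$ is $D_1$ or $D_2$, say $D_1$. The adversary's next mixture has $q_1\approx1$, so the predictor adds $D_1$ by (P1).

*Iteration 2.* The uniform mixture shows that the restricted value is at most $(L+z+2)/2$. Against any mixture of $Z$ and $D_1$, the tree $D_2$ earns at least $L+z$ and beats each lane by $L/2$. So $D_2$ is added, and the restricted value becomes $L+z$.

Row $Z$ now forces $q_Z\approx0$. Row $D_1$ then forces $2Lq_2\gtrsim L+z$. By (P1) the predictor adds $D_2$, which concedes at most about $L$.

*Iteration 3.* The mixture $(p_Z,p_1,p_2)=(\frac1{10},\frac9{20},\frac9{20})$ shows that the value is at most $L+z/10$. The columns $D_1,D_2$ average to $L+p_Zz$, so $p_Z\lesssim\frac1{10}$. Every lane then earns more than $1.3L$. The lanes tie in the table, and $\zeta<\beta$, so $M_{\langle0\rangle}$ is added.

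The restricted value is now $L+z/2$. It is attained by $(p_Z,p_1,p_2)=(\frac12,\frac14,\frac14)$ and by $\lambda=z/L$, $q_1=q_2=(1-\lambda)/2$. Column $Z$ earns less than $L$ against this $p$, so a near-optimal $q$ has $q_Z\approx0$. The three rows then force $\lambda\approx z/L$ and $q_1\approx q_2$.

Thus (P2) applies. The route $R_x$ concedes approximately $L+z/2-1-\lambda C(x,\langle0\rangle)$. By Lemma 5(ii) with $t=0$, the predictor adds $R_{\langle1\rangle}$.

**Step 3: the later restricted games.** Let $t\ge1$. Suppose both players hold $Z,D_1,D_2$. Suppose the predictor also holds $R_{\langle s\rangle}$ for odd $s\le t$, and the adversary holds $M_{\langle s\rangle}$ for even $s\le t$.

Let $u\in[0,d]$ be the value of $C$ restricted to these routes and lanes, with the predictor maximizing. Put

$$\lambda^*=\frac d{L+u},\qquad\kappa^*=\frac L{2(L+u)},\qquad v=L+\frac{L\lambda^*}2=L+\kappa^*d.$$

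Let $q^*$ put mass $\lambda^*$ on an optimal mixture of lanes and split the rest equally between $D_1$ and $D_2$. Define $p^*$ in the same way with mass $\kappa^*$ on routes. By the table, both guarantee $v$. Row $Z$ concedes at least $v+1$ against $q^*$, and column $Z$ earns at most $v-1$ against $p^*$. Hence near-optimal mixtures have $p_Z\approx q_Z\approx0$.

Let $q$ be near-optimal, with conditional distribution $\alpha$ on the lanes. Averaging rows $D_1,D_2$ gives $L+L\lambda/2\gtrsim v$, so $\lambda\gtrsim\lambda^*$. Each held route gives

$$\lambda\,(L/2+C(x,\alpha))\lesssim\lambda^*(L/2+u).$$

Over held routes, $\max_xC(x,\alpha)\ge u$. It follows that $\lambda\approx\lambda^*$ and $\max_xC(x,\alpha)\approx u$. The rows $D_1,D_2$ individually then give $q_1\approx q_2\approx(1-\lambda^*)/2$. So (P2) applies.

Let $p$ be near-optimal, with conditional distribution $\alpha$ on the routes. Averaging columns $D_1,D_2$ gives $\kappa\lesssim\kappa^*$. Each held lane gives

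$$\kappa\,(L-d+C(\alpha,y))\gtrsim\kappa^*(L-d+u).$$

Over held lanes, $\min_yC(\alpha,y)\le u$. It follows that $\kappa\approx\kappa^*$ and $\min_yC(\alpha,y)\approx u$.

In both cases $\alpha$ is $\delta$-optimal in the restricted counter game. Moreover, the opponent's best held route or lane has payoff $\approx v$.

**Step 4: the counter advances.** In each half-iteration, the mixture being answered belongs to the player who received $\langle t\rangle$ last. Assume $t\le2^k-2$.

Let $t$ be odd. Lane $M_y$ earns $\kappa\Lambda U(y,\alpha)$ plus a constant, up to the $\beta$ terms. By Lemma 5(i), the held lanes have $U(y,\alpha)<0$, while $U(\langle t+1\rangle,\alpha)\ge1/(4w)$. Since $\kappa\ge1/3$, the lane $M_{\langle t+1\rangle}$ earns $\gtrsim v+2$.

By Lemma 5, this lane beats every other lane by $1/\operatorname{poly}(k)$. The columns $Z,D_1,D_2$ are already held and earn $\lesssim v$. So $M_{\langle t+1\rangle}$ is added.

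For even $t$, the same argument shows that $R_{\langle t+1\rangle}$ is added, with an improvement of about $\lambda\Lambda/(4w)$ or more. This proves the iteration bound.

Finally, let the predictor put mass $\frac12$ on any route and $\frac14$ on each $D_i$. By Step 1 and the table, $\operatorname{val}(\psi)\le L+d/2$. On the other hand, $v\ge L+d/2-d^2/(2L)\ge L+d/2-1/200$. From iteration 4 on, the predictor's mixture concedes $\gtrsim v+2$ to its best response. This exceeds $\operatorname{val}(\psi)+1$. ∎

### Proof of Corollary 2

If every score changes by at most $\zeta/(2n)$, then every payoff changes by at most $\zeta/2$ and $Z$ remains the highest-scoring tree. An exact run is then a $\zeta$-execution.

We have $k\le n\le\operatorname{poly}(k)$. Choose $c$ with $n^{-c}\le\zeta/(2n^2)$. Each noise variable exceeds $\zeta/(2n)$ in magnitude with probability at most $2e^{-n^2/2}$. A union bound over the arcs and the first $2^k$ half-iterations completes the proof. ∎

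### Proof of Theorem 7

Fix $z\in\mathcal A^2$. By Lemma 6(a), $z$ lies in every relaxation. Since $\langle F(\bar z_i)-F(z),\bar z_i-z\rangle=\mu\|\bar z_i-z\|^2$, we have

$$\langle F(z),\bar z_i-z\rangle\le\xi-\mu\|\bar z_i-z\|^2.$$

Let $\Gamma_i(z)=\mathbb E\langle F(z),Z_i-z\rangle$. The expression inside the expectation is affine in $Z_i$, so Lemma 6(b) gives

$$\Gamma_{i+1}(z)\le\tfrac12\big(\Gamma_i(z)+\xi-\mu\,\mathbb E\|\bar z_i-z\|^2\big).\tag{5}$$

Also $\Gamma_0(z)\le R:=4n(W+2)$. Hence $\Gamma_t(z)\le2^{-t}R+\xi$. We take the smallest $t$ with $2^{-t}R\le\xi$, so that $\Gamma_t(z)\le2\xi$.

(a) Let $\mu=0$ and $\xi=\epsilon\rho/3$. For $z=(p,q)$, direct expansion gives

$$\langle F(z),(p',q')-z\rangle=f(p',q)-f(p,q').$$

So the bound on $\Gamma_t$ says that $\mathbb EZ_t$ is a $2\xi$-equilibrium.

Let $(p^*,q^*)$ be an equilibrium with value $v$, and write $\bar z_t=(\bar p,\bar q)$. The $\xi$-solution property gives

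$$f(\bar p,q^*)-\xi\le f(\bar z_t)\le f(p^*,\bar q)+\xi.$$

By Lemma 6(b), $\bar q=2q'-\check T_t$ for some $q'\in\mathcal A$. Thus $f(p^*,\bar q)\le2v-f(p^*,\check T_t)$. Symmetrically, $f(\bar p,q^*)\ge2v-f(\hat T_t,q^*)$. Since $f(p^*,\check T_t)\le v\le f(\hat T_t,q^*)$, we obtain

$$|f(\bar z_t)-v|\le\xi+f(\hat T_t,q^*)-f(p^*,\check T_t).$$

The right side has expectation at most $3\xi$. Markov's inequality gives the claim.

To implement a round, dualize the adversary's flow problem and keep $p$ as an explicit variable. Each dual constraint involves two node potentials and at most one coordinate of $p$. The resulting linear program has $O(m\log^2n)$ nonzeros. Its primal and dual solutions give the two flows.

(b) Let $\xi=\mu\epsilon^2\rho/3$, and let $z^*$ be the saddle point. Optimality gives $\Gamma_{t+1}(z^*)\ge0$. By (5), $\mu\,\mathbb E\|\bar z_t-z^*\|^2\le3\xi$. Apply Markov's inequality.

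(c) Use Proposition 8 in each round. ∎

### Proof of Theorem 9

Replace the instance by three disjoint copies of itself, which triples $\tau$. We reuse the symbols $A,a,b,\omega,\tau$ for the new instance. Now $a\ge3$, every column has at most $a/3$ ones, and $\tau\le aK$. Put $\varepsilon_0=1/(a^2(b+1)K)$.

The vertices are $r$, row vertices $u_1,\dots,u_a$, and column vertices $c_1,\dots,c_b$. The *allowed* arcs are:

- the cycle arcs $u_{i-1}\to u_i$ (indices modulo $a$), with score $1$;
- $u_1\to c_j$, with score $1-2\varepsilon_0\omega_j$;
- $r\to c_j$, with score $0$;
- $c_j\to u_i$ whenever $A_{ij}=1$, with score $0$.

The graph $G_0$ also contains the arcs $r\to u_i$, with score $-2n$. A tree with an arc of score $-2n$ always earns a negative payoff, while trees of allowed arcs earn nonnegative payoffs. So the adversary uses only allowed arcs. We claim that

$$\operatorname{val}(\psi)=n-\varepsilon_0\,\omega^\top\mathbf 1-\frac{1+\varepsilon_0\tau}a.\tag{6}$$

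For such an adversary, let $q_{ij}$ be the weight of $c_j\to u_i$, and let $\beta_i=\sum_jq_{ij}$. Write the weights of $u_1\to c_j$ and $r\to c_j$ as $(1+x_j)/2$ and $(1-x_j)/2$. With

$$g_0=\sum_i(1-\beta_i)+\sum_j\frac{1+x_j}2,$$

we have $\psi^\top q=g_0-\varepsilon_0\omega^\top(\mathbf 1+x)$.

**Upper bound.** Let $x^+$ and $x^-$ be the positive and negative parts of $x$. The predictor may give each $c_j$ its heavier arc and use all cycle arcs except the one into a chosen $u_i$. It enters $u_i$ either from $r$, or from some $c_j$ attached to $r$. Therefore

$$\max_pp^\top q\ge g_0-1+\mathbf 1^\top x^-+\Theta,$$

where $\Theta=\max_i(\beta_i+e_i)$ and $e_i=\max_j(q_{ij}-x_j^+)^+$. Since $\varepsilon_0\omega_j\le1$,

$$\min_pf(p,q)\le n-\varepsilon_0\omega^\top\mathbf 1-(\Theta+\varepsilon_0\omega^\top x^+).$$

Every allowed tree enters the cycle, so $\sum_i\beta_i\ge1$. Hence $\Theta=1/a+\theta$ with $\theta\ge0$. It follows that $\beta_i\ge1/a-(a-1)\theta$ and $e_i\le a\theta$. Thus

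$$(Ax^+)_i\ge\beta_i-be_i\ge1/a-a(b+1)\theta,$$

and so $\omega^\top x^+\ge\tau\,(1/a-a(b+1)\theta)$. As $\varepsilon_0\tau a(b+1)\le1$, we conclude that $\Theta+\varepsilon_0\omega^\top x^+\ge(1+\varepsilon_0\tau)/a$.

**Lower bound.** Take an optimal cover $x^*$, which satisfies $x^*\le\mathbf 1$, and set $x=x^*/a$. Choose $0\le q_{ij}\le A_{ij}x_j$ with $\beta_i=1/a$ for every $i$. Then

$$\sum_iq_{ij}\le\frac13\le\frac{1-x_j}2.$$

All non-root in-degrees equal one. We check the cut constraint for a nonempty set $S\not\ni r$.

- If $S$ has no row vertex, both arcs into any of its column vertices enter $S$.
- If $S$ has some but not all row vertices, a cycle arc of weight $1-1/a$ enters $S$ at some $u_i$. Either $S$ has no column vertex, and $u_i$ receives a further $1/a$, or a root arc of weight at least $1/3\ge1/a$ enters $S$.
- If $S$ has all row vertices, each $c_j$ contributes at least $\sum_iq_{ij}$, whether or not it lies in $S$. These contributions sum to $1$.

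So $q\in\mathcal A$.

The heaviest arcs into the non-root vertices have total weight $g_0$. Every tree of $G$ has a row vertex $u_i$ with no row ancestor. If its parent is $r$, its arc has weight $0$. If its parent is $c_j$, its arc has weight $q_{ij}\le x_j$. In that case $c_j$ cannot use the arc from $u_1$, and so it loses at least $x_j$.

Either way, the tree has weight at most $g_0-(1-1/a)$. Thus $\min_pf(p,q)$ is at least the right side of (6). This proves (6) and the theorem. ∎

## B Algorithm Details

We prove Proposition 8. The method combines short-step path following for monotone complementarity problems [Kojima et al., 1989] with lazy updates, in the dyadic form presented by Lee and Vempala [2021]. It is fast here because the two players interact arc by arc, and only $O(n)$ constraints link different arcs.

**Penalizing the flow constraints.** Let $x\in\mathbb R^N$, with $N=\tilde O(m)$, list the flows in both networks. Let $Px$ be the pair of projections, and let $Bx=b$ be the $O(n)$ conservation constraints. Every feasible flow lies in $[0,n]^N$. For a small $\eta_0>0$, define the monotone affine map

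$$\Phi(x)=P^\top F(Px)+\eta_0^{-1}B^\top(Bx-b).$$

Suppose $x\in[0,n]^N$ satisfies $\langle\Phi(x),x-x'\rangle\le\eta_0$ for all $x'\in[0,n]^N$. For every feasible $x'$, this reads

$$\langle F(Px),Px-Px'\rangle+\eta_0^{-1}\|Bx-b\|^2\le\eta_0.$$

The first term has magnitude at most $\operatorname{poly}(m,W)$. So $e:=\|Bx-b\|_1\le\sqrt{\eta_0}\operatorname{poly}(m,W)$.

Decompose $x'-x$ conformally into paths and cycles, and add only the paths to $x$. This shows that some feasible flow is within $e$ of $x$ in each coordinate. One maximum flow computation finds such a flow in $\tilde O(nm)$ operations [Sleator and Tarjan, 1983], and $nm\le\sqrt m\,(m+n^2)$. For $\eta_0=\xi^2/\operatorname{poly}(m,W)$, its projection is a $\xi$-solution.

**Path following.** Introduce multipliers $y$ for the upper bounds. Put $u=(x,y)$ and

$$s=(\Phi(x)+y,\ n\mathbf 1-x)=Mu+c.$$

The matrix $M$ satisfies $v^\top Mv\ge0$ for all $v$. If $u,s\ge0$, then $\langle\Phi(x),x-x'\rangle\le u^\top s$ for all $x'\in[0,n]^N$. It therefore suffices to reach $u^\top s\le\eta_0$.

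Products and quotients of vectors below are entrywise. Let $\kappa=1/100$. We maintain $u,s>0$ and $\|us/\nu-\mathbf 1\|\le\kappa$. This holds initially for $x=\frac n2\mathbf 1$, $y=\frac{2\nu}n\mathbf 1$ and $\nu=\operatorname{poly}(m,W)/\eta_0$.

We also keep approximations $\bar u,\bar s$ within a factor $e^{\pm\kappa}$ of $u,s$. A step sets $\nu'=(1-\kappa/\sqrt{2N})\nu$ and solves

$$\bar s\,\Delta u+\bar u\,\Delta s=\nu'\mathbf 1-us,\qquad\Delta s=M\Delta u.\tag{7}$$

The right side has norm at most $2\kappa\nu$. The entries of $\bar u\bar s/\nu$ lie in $[0.97,1.04]$, and $\Delta u^\top\Delta s\ge0$. Divide the first equation by $\sqrt{\bar u\bar s}$ and take squared norms. This gives $\|\Delta u/\bar u\|\le3\kappa$ and $\|\Delta s/\bar s\|\le3\kappa$. In particular, the new iterates are positive.

The new residual is

$$(u+\Delta u)(s+\Delta s)-\nu'\mathbf 1=(s-\bar s)\Delta u+(u-\bar u)\Delta s+\Delta u\,\Delta s.$$

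Its norm is at most $16\kappa^2\nu\le\kappa\nu'$, so the invariant is preserved. After $\tilde O(\sqrt m)$ steps we have $u^\top s\le\eta_0$. In each step, the vector $v=\log(u,s)$ moves by $O(1)$ in Euclidean norm.

**Lazy updates.** Choose $J=\tilde O(1)$ so that there are fewer than $2^J$ steps. After step $j$, for each $\ell$ with $2^\ell\mid j$, refresh the approximation of every coordinate of $v$ that moved by more than $\kappa/(2J)$ during the last $2^\ell$ steps.

The time since a coordinate's last refresh is a union of at most $2J$ dyadic intervals, none of which triggered a refresh. So the approximations stay within $e^{\pm\kappa}$. By the Euclidean bound, $\tilde O(4^\ell)$ coordinates are refreshed at a step whose largest dyadic divisor is $2^\ell$.

**Linear algebra.** Extend $B$ by zero columns for $y$. The matrix of the system (7) for $\Delta u$ is

$$\operatorname{diag}(\bar s/\bar u)+M=D+\eta_0^{-1}B^\top B.$$

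Here $D$ is block diagonal. It has one block of order $O(\log^2n)$ for each arc of $G$, and a block of order two for each unowned network arc. Its symmetric part is positive definite.

The matrix $H=\eta_0I+BD^{-1}B^\top$ has order $O(n)$. It also has a positive definite symmetric part, so it is invertible. Given $H^{-1}$, the Woodbury identity solves (7) in $\tilde O(m+n^2)$ operations.

Refreshing $j$ coordinates changes $H$ by an explicitly factored matrix of rank $\tilde O(j)$. Square matrices of order $j$ can be multiplied and inverted in $O(j^{5/2})$ operations [Coppersmith and Winograd, 1990]. For $j\le n$, the Woodbury identity with blockwise multiplication therefore updates $H^{-1}$ in $\tilde O(n^2\sqrt j)$ operations. For $j>n$, we recompute it in $\tilde O(m+n^{5/2})$ operations.

A step whose largest dyadic divisor is $2^\ell$ thus costs $\tilde O(m+2^\ell n^2)$. At most a $2^{-\ell}$ fraction of the steps are of this kind. The average cost per step is $\tilde O(m+n^2)$, and the total is $\tilde O(\sqrt m\,(m+n^2))$. ∎
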